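# Sharp Limits on the Effect of the Regularization Parameter on Rates of Approximate Minimization over Kernel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of the regularized expected square error over models with $n$ kernel units is studied as a function of the regularization parameter $\gamma$. The probability measure and the continuous kernel on a compact set are arbitrary but fixed. Let $\alpha(\gamma)$ be the exponent of the rate of convergence in $n$, let $\alpha_*=\inf_\gamma\alpha(\gamma)$, and let $\beta\ge1$ be the decay exponent of the eigenvalues of the kernel. For finite $\alpha_*$, it is proved that

$$\int_0^\infty(\alpha(\gamma)-\alpha_*)\,d\Lambda(\gamma)\le\frac1{\ln4}\Big(\frac{\alpha_*}{\beta}-1\Big),$$

where $\Lambda$ is the logarithmic Hausdorff measure. So the exponent is constant outside a set of dimension zero. For polynomial rates, the gain from increasing $\gamma$ beyond a threshold is at most a factor $n^{(c+o(1))/\ln\ln n}$, with an explicit $c$. Kernels and measures are constructed for which both estimates are attained.

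*Key words:* kernel methods; regularization parameter; model complexity; rates of convergence; lower bounds; logarithmic measure

*MSC subject classification:* Primary: 41A25, 68Q32; secondary: 28A78, 47A52

## 1. Introduction.

In Tikhonov regularization with a kernel $K$, one minimizes the expected error plus $\gamma$ times the squared norm of the associated reproducing kernel Hilbert space (Cucker and Smale [8]). The minimum point is in general not a finite combination of kernel units. Let $\Delta_n(\gamma)$ be the amount by which the infimum over combinations of $n$ units, with free centers and weights, exceeds the global minimum.

Kůrková and Sanguineti [13, 14] derived bounds of the form $\Delta_n(\gamma)\le A/n+B/\sqrt n$. Their coefficients decrease with $\gamma$, and they concluded that stronger regularization gives faster convergence [14, §3]. They also pointed out that particular regression functions might allow better rates than their worst-case ones [14, §5]. This raises the question whether their conclusion extends from the coefficients to the order of convergence. For example, can a problem have order $n^{-3}$ for large $\gamma$ and only $n^{-2}$ for small $\gamma$?

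Later results do not answer this question. Bounds for kernel quadrature (Bach [2], Belhadji et al. [5], Karvonen and Santin [11]) give orders determined by eigenvalues or entropy numbers, in particular $\Delta_n(\gamma)=O(1/n)$. They hold for whole classes of targets and need not describe a given one. Lower bounds are available for low-rank kernel methods on unfavorable data (Cesa-Bianchi et al. [7]) and for periodic integration (Krieg and Vybíral [12]), and there are inverse theorems for Sobolev kernels (Wenzel [18]). We know of no result that compares the actual $n$-term rates of one problem at different values of $\gamma$. The regularized solutions are related by bounded invertible operators, but these operators do not preserve the number of units.

In this paper, we determine how much the choice of $\gamma$ can improve a polynomial rate. Let $\beta\ge1$ be the decay exponent of the eigenvalues, let $\beta\le a<\infty$, and put $\kappa=a/\beta-1$. For every continuous kernel on a compact set and every probability measure with bounded outputs, we prove the following.

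(i) If $\Delta_n(t)=O(n^{-a})$ for each $t\ge\gamma_1$, then for each $\gamma<\gamma_1$,
$$\Delta_n(\gamma)\le n^{-a+(\kappa\operatorname{arcosh}(2\gamma_1/\gamma-1)+o(1))/\ln\ln n}.$$

(ii) If the infimum of the convergence exponents $\alpha(\gamma)$ equals $a$, then $\int(\alpha-a)\,d\Lambda\le\kappa/\ln4$. Thus slow convergence at one parameter forces slow convergence at all parameters outside a set of Hausdorff dimension zero.

Both estimates are attained for all $a>\beta\ge1$, the second with an exponent that jumps on a Cantor set. More generally, we characterize the functions by which $\alpha-a$ can be bounded from below. In one of our examples, convergence is faster than every power of $n$ at each rational $\gamma$, although the exponent has its worst possible value, one, at almost every $\gamma$.

Several classical ideas are used. Approximating a parametric solution by its values at a few parameters is the reduced basis method (Maday et al. [16]). We cancel the leading eigenvalues as in Winther's analysis of conjugate gradients [19], and we interpolate at weighted Fekete points (Saff and Totik [17]). Estimate (i) is related to stable extrapolation of entire functions (Batenkov et al. [4]). Exceptional sets of zero capacity are familiar for analytic families of operators (Aupetit [1]). Our Lemma 3.1 is a sharp quantitative counterpart of the theorem of Erdős and Gillis [9], which relates logarithmic measure to capacity.

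Section 2 fixes the notation and gives a lower bound valid for all $n$. Its consequences for rates are derived in §3, and the extremal examples are constructed in §4. Section 5 treats the empirical error, and §6 discusses the scope of the results. Two lemmas are proved in the appendices.

## 2. Dependence of the regularized solution on the parameter.

A *learning problem* consists of a compact set $X\subset\mathbb R^d$, a bounded set $Y\subset\mathbb R$, a Borel probability measure $\rho$ on $X\times Y$, and a continuous, symmetric, positive semidefinite kernel $K$ on $X$. We write $\rho_X$ for the marginal measure, $\|\cdot\|_2$ for the norm of $\mathscr L^2_{\rho_X}$, and $f_\rho$ for the regression function. The reproducing kernel Hilbert space is $(\mathscr H_K,\|\cdot\|_K)$, and $s_K^2=\max_xK(x,x)$.

Let $K_x=K(x,\cdot)$. The operator $L_Kh=\int h(x)K_x\,d\rho_X$ maps $\mathscr L^2_{\rho_X}$ into $\mathscr H_K$. As an operator on $\mathscr L^2_{\rho_X}$, it has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, continued by zeros if its rank is finite, and $\sum_i\lambda_i\le s_K^2$.

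The *regularized expected error*
$$\mathscr E_{\rho,\gamma,K}(f)=\int(f(x)-y)^2\,d\rho+\gamma\|f\|_K^2$$
has the minimum point $f_\gamma=L_K(L_K+\gamma I)^{-1}f_\rho$ (see [8]). Since the functional is quadratic,
$$\mathscr E_{\rho,\gamma,K}(f)-\mathscr E_{\rho,\gamma,K}(f_\gamma)=\|f-f_\gamma\|_2^2+\gamma\|f-f_\gamma\|_K^2.\tag{1}$$

Let $\operatorname{span}_nG_K$ be the set of linear combinations of at most $n$ functions $K_x$, $x\in X$, and let $\Delta_n(\gamma)$ be the infimum of (1) over this set. With $\ln(1/0)=\infty$, define
$$\alpha(\gamma)=\liminf_{n\to\infty}\frac{\ln(1/\Delta_n(\gamma))}{\ln n},\qquad\alpha_*=\inf_{\gamma>0}\alpha(\gamma),\qquad\beta=\liminf_{i\to\infty}\frac{\ln(1/\lambda_i)}{\ln i}.$$
Thus $\alpha(\gamma)$ is the supremum of all $a$ such that $\Delta_n(\gamma)=O(n^{-a})$. The *decay exponent* $\beta$ is at least one, because $\lambda_i\le s_K^2/i$.

Let $\sigma_n(f)$ be the $\|\cdot\|_K$-distance from $f$ to $\operatorname{span}_nG_K$. It is continuous and absolutely homogeneous in $f$, and $\sigma_{n+m}(f+g)\le\sigma_n(f)+\sigma_m(g)$. We work with the variable $z=1/\gamma$ and the continuous functions
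$$D_n(z)=\sigma_n\big(L_K(I+zL_K)^{-1}f_\rho\big),\qquad z\ge0.$$
As $D_n(1/\gamma)=\gamma\sigma_n(f_\gamma)$ and $\|f\|_2\le s_K\|f\|_K$, Equation (1) gives
$$\frac1\gamma D_n(1/\gamma)^2\le\Delta_n(\gamma)\le\frac{\gamma+s_K^2}{\gamma^2}D_n(1/\gamma)^2.\tag{2}$$

The next estimate is known up to constants (Belhadji et al. [5]). Appendix A gives a short proof under our assumptions.

**Lemma 2.1.** *For every learning problem, every $h\in\mathscr L^2_{\rho_X}$, and every $n\ge1$,*
$$\sigma_{3n}(L_Kh)^2\le\frac2n\|h\|_2^2\sum_{i>n}\lambda_i.$$

For every $\beta'<\beta$ we have $n^{-1}\sum_{i>n}\lambda_i=O(n^{-\beta'})$. Hence $\alpha_*\ge\beta\ge1$.

For $R>0$ and positive integers $k,n$, put
$$\delta_{k,n}=R^k\lambda_1\cdots\lambda_k\,\|f_\rho\|_2\Big(\frac2n\sum_{i>n}\lambda_i\Big)^{1/2}.$$

**Proposition 2.1.** *Consider any learning problem. Let $z_1,\dots,z_k\in[0,R]$ be distinct, with Lagrange polynomials $\ell_1,\dots,\ell_k$. Then for all $z\in[0,R]$ and $n\ge1$,*
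$$D_{(k+3)n}(z)\le e^{Rs_K^2}\sum_{i=1}^k|\ell_i(z)|D_n(z_i)+\delta_{k,n}.$$

*Proof.* Let $B(z)=\prod_{i\le k}(1+z\lambda_i)$, so that $1\le B\le e^{Rs_K^2}$ on $[0,R]$. For $\lambda\ge0$,
$$\frac{B(z)}{1+z\lambda}-\sum_{i=1}^k\ell_i(z)\frac{B(z_i)}{1+z_i\lambda}=\frac1{1+z\lambda}\prod_{i=1}^k\frac{(z-z_i)(\lambda_i-\lambda)}{1+z_i\lambda}.$$
Indeed, after multiplication by $1+z\lambda$, both sides are polynomials in $z$ of degree at most $k$. For $\lambda>0$ they agree at $z_1,\dots,z_k$ and at $-1/\lambda$. The case $\lambda=0$ follows by continuity.

Each point $\lambda$ of the spectrum of $L_K$ either is one of $\lambda_1,\dots,\lambda_k$ or lies in $[0,\lambda_k]$. So on the spectrum, the right-hand side has modulus at most $R^k\lambda_1\cdots\lambda_k$. Writing $r(z)=(I+zL_K)^{-1}f_\rho$, we obtain
$$B(z)r(z)=\sum_i\ell_i(z)B(z_i)r(z_i)+h,\qquad\|h\|_2\le R^k\lambda_1\cdots\lambda_k\|f_\rho\|_2.$$
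Apply $L_K$, use $n$ units for each term of the sum, and use $3n$ units for $L_Kh$ as in Lemma 2.1. □

A suitable choice of the nodes turns this into a lower bound. If the error with $(k+3)n$ units is large at one parameter, then the error with $n$ units can be much smaller only near $k-1$ points.

**Theorem 2.1.** *Consider any learning problem. Let $R>0$, let $k,n\ge1$, and put $M=\max_{[0,R]}D_{(k+3)n}$. There is a monic polynomial $Q$ of degree $k-1$, with all zeros in $[0,R]$, such that*
$$D_n(z)\ge\frac{M-\delta_{k,n}}{k\,e^{Rs_K^2}}\cdot\frac{|Q(z)|}{\max_{[0,R]}|Q|}\qquad\text{for all }z\in[0,R].\tag{3}$$

*Proof.* Let $\eta>0$ and $w=D_n+\eta$. Choose $z_1,\dots,z_k\in[0,R]$ maximizing $\prod_{i<j}|z_i-z_j|\big/\prod_iw(z_i)$. These points are distinct. Replacing $z_i$ by $z$ cannot increase the quotient, so
$$|\ell_i(z)|\,w(z_i)\le w(z)\qquad\text{on }[0,R].$$
By Proposition 2.1, some $i$ satisfies $w(z_i)\max_{[0,R]}|\ell_i|\ge(M-\delta_{k,n})/(ke^{Rs_K^2})$. This gives (3) with $w$ in place of $D_n$ and $Q(z)=\prod_{j\ne i}(z-z_j)$. Let $\eta\to0$ along a sequence for which the zeros of $Q$ converge. □

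Let $C_k$ be the Chebyshev polynomial of degree $k$, so that $C_k(x)=\cosh(k\operatorname{arcosh}x)$ for $x\ge1$. The Remez inequality (Borwein and Erdélyi [6, §5.1]) states that
$$\max_{[0,R]}|Q|\le C_k(2/\ell-1)\sup_F|Q|$$
for every real polynomial $Q$ of degree at most $k$ and every $F\subset[0,R]$ of Lebesgue measure $\ell R>0$. Combining it with (3) gives the following.

**Corollary 2.1.** *In the setting of Theorem 2.1, if $F\subset[0,R]$ has Lebesgue measure $\ell R>0$, then*
$$M\le k\,e^{Rs_K^2}\,C_{k-1}(2/\ell-1)\sup_FD_n+\delta_{k,n}.$$

## 3. Rates of approximate minimization for different parameters.

Suppose that $\beta<\infty$. For fixed $R,c>0$ and large $n$, we apply the results of §2 with
$$T=\tfrac12\ln n,\qquad k=\lceil cT/\ln T\rceil.\tag{4}$$
For every $\beta'<\beta$ we have $\lambda_1\cdots\lambda_k\le e^{O(k)}(k!)^{-\beta'}$. Moreover, $k=o(T)$ and $\ln k!=(c+o(1))T$. Therefore
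$$\delta_{k,n}\le e^{-(\beta(1+c)-o(1))T}.\tag{5}$$
Since $\max_{[0,R]}|Q|\le R^{k-1}$, Equation (3) gives
$$D_n(z)\ge e^{-o(T)}M\,|Q(z)|\quad\text{on }[0,R],\qquad\text{provided that }\delta_{k,n}\le M/2.\tag{6}$$
Finally, for every large integer $N$, the choice $n=\lfloor N/\ln N\rfloor$ satisfies
$$(k+3)n\le N,\qquad2T=\ln N-O(\ln\ln N).\tag{7}$$

**Theorem 3.1.** *Consider a learning problem with decay exponent $\beta$. Let $\beta\le a<\infty$, $\kappa=a/\beta-1$, and $\gamma>0$. Let $\Gamma\subset[\gamma,\infty)$ be measurable, with $\ell=\gamma\int_\Gamma t^{-2}dt>0$. If $\Delta_n(t)=O(n^{-a})$ for each $t\in\Gamma$, with constants that may depend on $t$, then*
$$\Delta_n(\gamma)\le n^{-a+(\kappa\operatorname{arcosh}(2/\ell-1)+o(1))/\ln\ln n}.$$
*For $\Gamma=[\gamma_1,\infty)$, one has $\ell=\gamma/\gamma_1$.*

*Proof.* Let $R=1/\gamma$, $c>\kappa$, and $0<\ell'<\ell$. The set $\{1/t\mid t\in\Gamma\}$ has measure $\ell R$. By (2), it is contained in the increasing union of the closed sets
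$$F_A=\{z\in[0,R]\mid D_n(z)\le An^{-a/2}\text{ for all }n\},\qquad A=1,2,\dots.$$
So some $F_A$ has measure at least $\ell'R$. By (5), $\delta_{k,n}\le e^{-aT}$ for large $n$. Corollary 2.1 now yields
$$D_{(k+3)n}(R)=O\big(k\,e^{k\operatorname{arcosh}(2/\ell'-1)}e^{-aT}\big).$$
By (2) and (7),
$$\ln\Delta_N(\gamma)\le-a\ln N+\big(c\operatorname{arcosh}(2/\ell'-1)+o(1)\big)\frac{\ln N}{\ln\ln N}.$$
Let $c\downarrow\kappa$ and $\ell'\uparrow\ell$. □

Larger gains are possible on thin sets of parameters. For $A\subset\mathbb R$ and $0<r\le1/2$, let
$$\Lambda_r(A)=\inf\sum_i\frac1{\ln(1/|I_i|)},$$
where the infimum is over countable covers of $A$ by intervals $I_i$ of length at most $r$. The *logarithmic Hausdorff measure* is $\Lambda=\lim_{r\to0}\Lambda_r$. Every set of $\sigma$-finite $\Lambda$-measure has Hausdorff dimension zero.

For a polynomial $P$, let $\|P\|_1$ be the sum of the moduli of its coefficients. For $0\le\kappa<\infty$, we call a function $u$ on $(0,\infty)$ a *$\kappa$-profile* if
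$$u(\gamma)=\liminf_{j\to\infty}\frac1{T_j}\ln\frac1{|P_j(\gamma)|}\tag{8}$$
for some numbers $T_j\to\infty$ and real polynomials $P_j$ such that
$$\|P_j\|_1=1,\qquad\deg P_j\le(\kappa+o(1))\,T_j/\ln T_j.$$
Profiles take values in $[0,\infty]$, because $|P_j(\gamma)|\le(1+\gamma)^{\deg P_j}$. The next lemma is proved in Appendix B.

**Lemma 3.1.** *Every $\kappa$-profile $u$ satisfies $\int u\,d\Lambda\le\kappa/\ln4$.*

**Theorem 3.2.** *For every learning problem with $\alpha_*<\infty$, there is an $(\alpha_*/\beta-1)$-profile $u$ such that $\alpha\le\alpha_*+u$. Consequently,*
$$\int_0^\infty(\alpha(\gamma)-\alpha_*)\,d\Lambda(\gamma)\le\frac1{\ln4}\Big(\frac{\alpha_*}\beta-1\Big),\tag{9}$$
*and $\alpha(\gamma)=\alpha_*$ outside a set of $\sigma$-finite logarithmic measure.*

*Proof.* Write $a=\alpha_*$ and fix $j\ge1$. Choose $\gamma_j$ with $\alpha(\gamma_j)<a+1/j$. Use (4) with $R=\max\{j,1/\gamma_j\}$ and $c=c_j=(a+2/j)/\beta-1$.

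For infinitely many $n$,
$$D_{(k+3)n}(1/\gamma_j)\ge e^{-(a+1/j)T},$$
since otherwise (2) and (7) would give $\alpha(\gamma_j)\ge a+1/j$. By (5), $\delta_{k,n}\le e^{-(a+2/j-o(1))T}$, so (6) applies to all sufficiently large such $n$. We thus find an integer $n_j$, with $T_j=\frac12\ln n_j\ge j$, and a monic polynomial $Q_j$ of degree $k_j\le c_jT_j/\ln T_j$, such that
$$D_{n_j}(z)\ge e^{-(a+2/j)T_j}|Q_j(z)|\qquad\text{for }0\le z\le j.$$

Put $P_j(\gamma)=\gamma^{k_j}Q_j(1/\gamma)/\|Q_j\|_1$. Since $c_j\to a/\beta-1$, Equation (8) defines an $(a/\beta-1)$-profile $u$. For fixed $\gamma$, we have $1/\gamma\le j$ eventually, $\gamma^{k_j}=e^{o(T_j)}$, and $\|Q_j\|_1\ge1$. Hence
$$\alpha(\gamma)\le\liminf_j\frac1{T_j}\ln\frac1{D_{n_j}(1/\gamma)}\le a+u(\gamma).$$
The function $\alpha$ is Borel by (2) and the continuity of $D_n$. Lemma 3.1 gives (9). □

The exponent $\alpha$ describes lower bounds that hold for infinitely many $n$. Lower bounds that hold for all large $n$ also pass from one parameter to the others.

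**Theorem 3.3.** *Suppose that a learning problem satisfies $\Delta_n(\gamma_0)\ge n^{-b-o(1)}$ for one $\gamma_0>0$ and some $b<\infty$. Then $\Delta_n(\gamma)\ge n^{-b-o(1)}$ for every $\gamma$ outside a set of Hausdorff dimension zero.*

*Proof.* We use Cartan's lemma (see Lubinsky [15]): if $Q$ is monic of degree $q\ge1$, $H>0$, and $0<s\le1$, then $\{z\in\mathbb R\mid|Q(z)|\le H^q\}$ can be covered by intervals with $\sum|I|^s\le A_sH^s$, where $A_s$ depends only on $s$.

The hypothesis implies $1\le\beta\le b$. Fix $R\ge1/\gamma_0$ and $\varepsilon>0$, and use (4) with $c=b$. By (5) and (6), for all large $n$ there is a monic polynomial $Q_n$, of degree at most $bT/\ln T$, such that $D_n\ge e^{-(b+o(1))T}|Q_n|$ on $[0,R]$.

Let $n_i=\lceil\exp(2(1+\varepsilon)^i)\rceil$ and $T_i=\frac12\ln n_i$. The set $B_i=\{|Q_{n_i}|\le e^{-\varepsilon T_i}\}$ has a cover with $\sum|I|^s\le A_sT_i^{-s\varepsilon/b}$. These bounds are summable in $i$ for each $s$, so the points lying in infinitely many $B_i$ form a set of dimension zero. At every other $z\in[0,R]$, monotonicity in $n$ gives
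$$D_n(z)^2\ge n^{-(b+\varepsilon)(1+\varepsilon)-o(1)}.$$
Take the union of the exceptional sets over integer $R$ and rational $\varepsilon$. Its image under $z\mapsto1/z$ also has dimension zero. □

## 4. Extremal learning problems.

Call a learning problem *regular* if $Y=\{-1,1\}$, every nonempty open subset of $X\times Y$ has positive measure, $s_K\le1$, and $f_\rho$ is continuous with $\|f_\rho\|_{l^1}\le1$. Here $\|f_\rho\|_{l^1}$ is the sum of the moduli of its coefficients in an orthonormal eigenbasis of $L_K$. Regular problems satisfy the hypotheses of [14, Theorem 3.2].

The next proposition produces problems whose errors at prescribed model sizes are governed by prescribed polynomials in $1/\gamma$.

**Proposition 4.1.** *Let $1\le\beta<\infty$, and let $k_j,n_j$ be integers with $j\le k_j\le n_j$ and $n_{j+1}\ge2n_j$ for $j\ge1$. Put*
$$p_j=\frac1{j(j+1)},\qquad\mu_j=\Big(\frac{p_j^2}{8k_j}\Big)^\beta,\qquad\theta_j=\Big(\frac{p_j^2}{8n_j}\Big)^\beta.$$
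*Let $Q_j$ be real polynomials of degree at most $k_j$ such that*
$$\|Q_j\|_1\le(\mu_j/e)^{k_j+1},\tag{10}$$
*and let $A_j(\gamma)=\theta_jQ_j(1/\gamma)^2$. Then there is a regular learning problem with decay exponent $\beta$ such that, for all $\gamma>0$ and $n\ge1$,*
$$c_\gamma\sup_{j:\,n_j\ge n}A_j(\gamma)\le\Delta_n(\gamma)\le c'_\gamma\Big(e^{-\sqrt n}+\sum_{j:\,n_j>n/12}A_j(\gamma)\Big),\tag{11}$$
*where $c_\gamma,c'_\gamma>0$ depend only on $\gamma$. In particular,*
$$\alpha(\gamma)=\liminf_j\frac{\ln(1/A_j(\gamma))}{\ln n_j}.\tag{12}$$

*Proof.* *The kernel.* Let $X=\{0\}\cup\{1/i\mid i\ge1\}$, and divide its nonzero points into consecutive blocks. We omit the index $j$ when only one block is involved. Block $j$ consists of a *chain* of points $x_1,\dots,x_k$, each of mass $p/(2k)$, and a *cloud* of points $x'_1,\dots,x'_{2n_j}$, each of mass $p/(4n_j)$. Since $\sum_jp_j=1$, this defines $\rho_X$.

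For each block, take vectors $u_1,\dots,u_k,v_1,\dots,v_{2n_j}$ in $l^2$, so that the vectors of all blocks together are orthonormal. With $u_{k+1}=0$, define
$$\Phi(x_i)=\sqrt{2k\mu/p}\,(u_i+u_{i+1}),\qquad\Phi(x'_l)=\sqrt{2/p}\,\big(\sqrt\mu\,u_1+\sqrt{2n_j\theta}\,v_l\big),\qquad\Phi(0)=0.$$
Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. On block $j$ we have $\|\Phi\|^2\le p_j$, so $K$ is continuous and $s_K\le1$. The map $K_x\mapsto\Phi(x)$ extends to an isometry of $\mathscr H_K$ into $l^2$. It takes $L_Kh$ to $Sh=\int h\Phi\,d\rho_X$, and $L_K=S^*S$ on $\mathscr L^2_{\rho_X}$.

*The spectrum.* Let $\chi_0$ be the indicator of the cloud and $\chi_i$ that of $x_i$, each normalized in $\mathscr L^2_{\rho_X}$. With $\bar v=(2n_j)^{-1/2}\sum_lv_l$,
$$S\chi_0=\sqrt\mu\,u_1+\sqrt\theta\,\bar v,\qquad S\chi_i=\sqrt\mu\,(u_i+u_{i+1})\quad(1\le i\le k).$$
If $h$ is supported on the cloud and has mean zero, then $Sh$ is orthogonal to these vectors and $\|Sh\|^2=\theta\|h\|_2^2$. Thus, on block $j$, the operator $L_K$ is the direct sum of $\theta I$, in dimension $2n_j-1$, and an operator $J$ on $\operatorname{span}\{\chi_0,\dots,\chi_k\}$.

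The matrix of $J$ is tridiagonal, and all entries adjacent to its diagonal equal $\mu$. As $\theta\le\mu$, we have $\|J\|\le4\mu\le1$ and $\operatorname{tr}J\le1$. It follows that $\sum_i\lambda_i^{1/\beta}\le2\sum_jp_j^2<\infty$, so $\lambda_i=O(i^{-\beta})$. On the other hand, $\lambda_{n_j}\ge\theta_j=n_j^{-\beta-o(1)}$. So the decay exponent is $\beta$.

*The regression function.* Let $P(t)=t^kQ(1/t)$. Put $f_\rho(0)=0$ and, on block $j$,
$$f_\rho=(-\mu)^{-k}P(-J)\chi_k.$$
By (10), this part of $f_\rho$ has $\|\cdot\|_2$-norm at most $\mu e^{-k}$. Hence $|f_\rho|\le p_j/4$ on block $j$, and $\|f_\rho\|_{l^1}\le\sum_j\sqrt{k_j+1}\,\mu_j\le1$ in an eigenbasis adapted to the above decomposition. Give the labels $\pm1$ the conditional probabilities $(1\pm f_\rho(x))/2$. The resulting problem is regular.

*The regularized solution.* On block $j$, let $h=(J+\gamma I)^{-1}f_\rho$. The operator $(J+\gamma I)^{-1}(P(-J)-P(\gamma)I)$ is a polynomial in $J$ of degree less than $k$. Since $J$ is tridiagonal, its $(0,k)$ entry vanishes. By Cramer's rule, the $(0,k)$ entry of $(J+\gamma I)^{-1}$ is $(-\mu)^k/\det(J+\gamma I)$. Therefore
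$$b_j:=\langle h,\chi_0\rangle=\frac{P(\gamma)}{\det(J+\gamma I)}=\frac{Q_j(1/\gamma)}{\gamma\det(I+J/\gamma)},\qquad1\le\det(I+J/\gamma)\le e^{1/\gamma}.$$
The image of $f_\gamma$ in $l^2$ is thus the orthogonal sum
$$\sum_j\big(w_j+\sqrt{\theta_j}\,b_j\bar v_j\big),$$
where $\|w_j\|\le\mu_je^{-k_j}/\gamma$. Each $w_j$ lies in the span of the vectors $u_i$ of block $j$, which is also the span of the vectors $\Phi(x_i)$ of its chain.

*The estimates.* A combination of at most $n_j$ units is orthogonal to at least half of the vectors $v_l$ of block $j$. So $\sigma_n(f_\gamma)^2\ge\theta_jb_j^2/2$ for $n\le n_j$, which proves the lower bound in (11).

For the upper bound, use the chains of all blocks with $k_j\le\sqrt{n/2}$. Since $j\le k_j$, they contain at most $n/2$ points. Also use all points of the blocks with $n_j\le n/12$. These number at most $\sum3n_j\le n/2$. The selected units reproduce exactly the corresponding vectors $w_j$ and the corresponding whole blocks. Hence
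$$\gamma^2\sigma_n(f_\gamma)^2\le e^{-\sqrt{2n}}+\sum_{j:\,n_j>n/12}A_j(\gamma).$$
This proves (11). Equation (12) follows, because $\sum_{n_j>n/12}n_j^{-b}=O(n^{-b})$ for every $b>0$. □

In our applications, $n_j\ge2^j$ for large $j$. It then suffices to check the hypotheses for large $j$, since finitely many initial terms can be replaced by $k_j=j$, $n_j=2^j$, and $Q_j=0$.

We first show that the constant in Theorem 3.1 cannot be decreased.

**Theorem 4.1.** *Let $1\le\beta<a<\infty$, $\kappa=a/\beta-1$, and $\gamma_1>0$. There is a regular learning problem with decay exponent $\beta$ such that $\Delta_n(\gamma)=O(n^{-a})$ for every $\gamma\ge\gamma_1$, whereas for every $\gamma<\gamma_1$,*
$$\Delta_n(\gamma)=n^{-a+(\kappa\operatorname{arcosh}(2\gamma_1/\gamma-1)+o(1))/\ln\ln n}.$$

*Proof.* For large $j$, let
$$T_j=\exp(j^{1/3}),\qquad n_j=\lceil e^{2T_j}\rceil,\qquad k_j=\big\lfloor(\kappa-j^{-1/6})T_j/\ln T_j\big\rfloor,$$
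and $Q_j(z)=\theta_j^{-1/2}n_j^{-a/2}C_{k_j}(2\gamma_1z-1)$. By the Chebyshev recurrence, $\|C_k(2\gamma_1z-1)\|_1\le e^{O(k)}$. Since $a-\beta=\beta\kappa$,
$$\ln\|Q_j\|_1\le-\beta\kappa T_j+O(T_jj^{-1/3}),$$
whereas
$$(k_j+1)\ln(\mu_j/e)\ge-\beta(\kappa-j^{-1/6})T_j-O(T_jj^{-1/3}\ln j).$$
So (10) holds for large $j$, as do the conditions on $k_j$ and $n_j$. Proposition 4.1 applies with $A_j(\gamma)=n_j^{-a}C_{k_j}(2\gamma_1/\gamma-1)^2$.

For $\gamma\ge\gamma_1$, we have $A_j(\gamma)\le n_j^{-a}$, and (11) gives the first claim. For $\gamma<\gamma_1$,
$$A_j(\gamma)\ge\tfrac14n_j^{-a}e^{2k_j\operatorname{arcosh}(2\gamma_1/\gamma-1)}.$$
If $n_{j-1}<n\le n_j$, then $\ln(n_j/n)=O(T_jj^{-2/3})=o(\ln n/\ln\ln n)$ and $2k_j=(\kappa+o(1))\ln n/\ln\ln n$. So (11) gives the required lower bound. The matching upper bound is Theorem 3.1. □

Next, we prove a converse of Theorem 3.2.

**Theorem 4.2.** *Let $1\le\beta\le a<\infty$ and $\kappa=a/\beta-1$. For every $\kappa$-profile $u$, there is a regular learning problem with decay exponent $\beta$ such that $\alpha_*=a$ and $\alpha\ge a+u$. Equality holds at every $\gamma$ for which the lower limit in (8) is a limit.*

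*Proof.* Pass to a subsequence in (8) with $T_j\ge2^j$ and $T_{j+1}\ge T_j+1$. It defines a profile $\tilde u\ge u$, which equals $u$ wherever the limit exists. Put
$$n_j=\lceil e^{2T_j}\rceil,\qquad k_j=\max\{j,\ \deg P_j,\ \lceil\kappa T_j/\ln T_j\rceil\},$$
and $Q_j(z)=(\mu_j/e)^{k_j+1}z^{k_j}P_j(1/z)$. The hypotheses of Proposition 4.1 hold for large $j$.

We have $k_j=(\kappa+o(1))T_j/\ln T_j$ and $\ln j=O(\ln\ln T_j)$. Hence $(k_j+1)\ln(e/\mu_j)=(\beta\kappa+o(1))T_j$, and
$$\frac1{2T_j}\ln\frac1{A_j(\gamma)}=\beta+\beta\kappa+\frac1{T_j}\ln\frac1{|P_j(\gamma)|}+o(1).$$
By (12), $\alpha=a+\tilde u$. By Lemma 3.1, the nonnegative function $\tilde u$ vanishes outside a set of dimension zero. So $\alpha_*=a$. □

Theorems 3.2 and 4.2 together characterize the achievable gains. Given $1\le\beta\le a<\infty$ and a function $g\ge0$, *there is a problem with decay exponent $\beta$, $\alpha_*=a$, and $\alpha\ge a+g$ if and only if $g$ is dominated by an $(a/\beta-1)$-profile.*

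**Corollary 4.1.** (i) *Let $1\le\beta<a<b<\infty$. Every nonempty open interval in $(0,\infty)$ contains a Cantor set $F$ with*
$$\Lambda(F)=\frac{a/\beta-1}{(b-a)\ln4}$$
*such that some regular problem with decay exponent $\beta$ has $\alpha=b$ on $F$ and $\alpha=a$ elsewhere. Thus equality holds in (9).*

(ii) *There is a regular problem with $\alpha(\gamma)=\infty$ for every rational $\gamma>0$ and $\alpha(\gamma)=1$ outside a set of logarithmic measure zero.*

*Proof.* (i) Put $\kappa=a/\beta-1$, $m=\kappa/((b-a)\ln4)$, and $l_q=\exp(-2^q/m)$. Choose $q_0$ so large that $l_{q_0}\le1/4$ and the given interval contains $2^{q_0}$ disjoint closed intervals of length $l_{q_0}$. These form level $q_0$. To pass from level $q$ to level $q+1$, keep the two end subintervals of length $l_{q+1}=l_q^2$ of each interval. Let $F$ be the intersection of all levels.

The covers by levels give $\Lambda(F)\le m$. Conversely, let $\nu$ be the measure on $F$ that gives mass $m2^{-q}$ to each interval of level $q$. If a sufficiently short interval $I$ contains two points of $F$, let $q$ be the last level at which $I\cap F$ lies in one interval. Then $|I|\ge l_q/2$, so
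$$\nu(I)\le\frac1{\ln(1/l_q)}\le\frac{1+o(1)}{\ln(1/|I|)}\qquad\text{as }|I|\to0.$$
Hence $\Lambda(F)=m$.

Let $k=2^q$, and let $P_q$ be a polynomial of degree $k$, with $\|P_q\|_1=1$, whose zeros are the midpoints of the intervals of level $q$. The modulus of its leading coefficient is $e^{O(k)}$.

Fix $\gamma\in F$. For $q_0\le i<q$, exactly $2^{q-i-1}$ zeros share an interval with $\gamma$ at level $i$ but not at level $i+1$. Their distances from $\gamma$ lie in $[l_i/2,l_i]$. One further zero is at a distance in $[l_q/4,l_q]$. The remaining distances lie between two positive constants. Therefore
$$\ln\frac1{|P_q(\gamma)|}=\sum_{i=q_0}^{q-1}2^{q-i-1}\frac{2^i}m+O(k)=\frac{k\ln k}{m\ln4}+O(k).$$
For fixed $\gamma\notin F$, the left-hand side is $O(k)$ for large $q$. With $T_q=(k\ln k)/\kappa$, the limit in (8) exists and equals $b-a$ on $F$ and zero elsewhere. Apply Theorem 4.2.

(ii) Enumerate the positive rationals. Let $P_j$ have degree $j$, satisfy $\|P_j\|_1=1$, and vanish at the first $j$ of them. With $T_j=2^j$, this defines a $0$-profile that is infinite at every positive rational. Apply Theorem 4.2 with $a=\beta=1$, and then (9). □

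**Remark.** The same errors $\Delta_n(\gamma)$ occur for continuous kernels on $[0,1]$ with the uniform marginal measure. Replace the atoms $x$ by consecutive intervals of lengths $\rho_X(\{x\})$. On each interval, multiply $\Phi(x)$ and $f_\rho(x)$ by one arch of $\sqrt2\sin$, which has mean square one and vanishes at the endpoints. In terms of vectors in $l^2$, neither the sets of $n$-term models nor the functional (1) changes. The nonzero eigenvalues are also unchanged.

## 5. The regularized empirical error.

When $\rho$ is the empirical measure of a sample of size $m$, we have $\Delta_n(\gamma)=0$ for $n\ge m$, so exponents carry no information. The results of §2, however, hold for every $n$, and they give a comparison that is independent of $m$ and $d$.

**Corollary 5.1.** *Let $K$ be a continuous kernel on a compact set, and let $\rho$ be the empirical measure of a sample with outputs bounded in modulus by $y_{\max}$. Suppose that for some $n\ge1$ and $\varepsilon\ge0$, one has $\Delta_n(t)\le\varepsilon^2/t$ for all $t\ge\gamma_1$. Then for all $0<\gamma\le\gamma_1$ and $k\ge1$,*
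$$\Delta_{(k+3)n}(\gamma)\le\frac{\gamma+s_K^2}{\gamma^2}\left(k\,e^{s_K^2/\gamma}\Big(\frac{4\gamma_1}\gamma\Big)^{k-1}\varepsilon+s_Ky_{\max}\sqrt{\frac2n}\,\Big(\frac{s_K^2}{\gamma k}\Big)^k\right)^2.$$

*Proof.* Apply (2) and Corollary 2.1 with $R=1/\gamma$ and $F=(0,1/\gamma_1]$. Use $C_{k-1}(x)\le(2x)^{k-1}$ for $x\ge1$, $\|f_\rho\|_2\le y_{\max}$, and $\lambda_1\cdots\lambda_k\le(s_K^2/k)^k$. □

## 6. Discussion.

The improvement with increasing $\gamma$ in the bounds of [14] cannot be strengthened to a better exponent on an interval of parameters, for any continuous kernel or any regression function. It can nevertheless exceed every constant factor and every power of $\ln n$. Theorems 3.1 and 4.1 give its largest possible size. The exponent itself can improve only on a set of dimension zero, and (9) is the sharp trade-off between the size of that set and the gain.

The asymptotic results concern the square loss, fixed values of $\gamma$, and polynomial rates. When $\beta=\infty$, as for the Gaussian kernel in fixed dimension, $\alpha$ is identically infinite. Theorem 2.1 still holds, but we make no claim of sharpness in that case. Our extremal kernels are built for the purpose, and we do not know whether a standard kernel of finite smoothness, with a suitable measure, can have an uncountable exceptional set.

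## Appendix A. Proof of Lemma 2.1.

We combine volume sampling (see Guruswami and Sinop [10]) with Maurey's argument (see Barron [3]).

Let $s_q$ be the $q$th elementary symmetric function of the eigenvalues. If $s_{2n-1}=0$, then the functions $K_x$, $x\in\operatorname{supp}\rho_X$, span a space of dimension less than $2n-1$. This space contains $L_Kh$, and there is nothing to prove.

Otherwise, we use the identity
$$\int\det[K(x_i,x_j)]_{i,j\le q}\,d\rho_X^{\,q}=q!\,s_q,$$
which follows from Mercer's theorem and the Cauchy–Binet formula. Draw $x_1,\dots,x_{2n-1}$ with density proportional to this determinant. Let $V$ be the span of the $K_{x_i}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Adding a point $x$ multiplies the determinant by $\|\Pi K_x\|_K^2$. So the expectation of $\int\|\Pi K_x\|_K^2\,d\rho_X$ is $2n\,s_{2n}/s_{2n-1}$.

Every set of $2n$ indices contains at least $n$ indices larger than $n$. Hence $n\,s_{2n}\le s_{2n-1}\sum_{i>n}\lambda_i$, and some choice of $V$ satisfies
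$$\int\|\Pi K_x\|_K^2\,d\rho_X\le2\sum_{i>n}\lambda_i.$$

Put $B=\int|h(x)|\,\|\Pi K_x\|_K\,d\rho_X$, so that $B^2\le2\|h\|_2^2\sum_{i>n}\lambda_i$. If $B=0$, then $L_Kh\in V$. Otherwise, draw $x$ with density $|h(x)|\,\|\Pi K_x\|_K/B$. The vector $B\operatorname{sgn}(h(x))\,\Pi K_x/\|\Pi K_x\|_K$ has norm $B$ and mean $\Pi L_Kh$. The average of $n$ independent copies therefore has mean square error at most $B^2/n$. The component in $V$ is matched exactly by the first $2n-1$ units. □

## Appendix B. Proof of Lemma 3.1.

Steps 1 and 3 are versions of Frostman's lemma and of the equilibrium principle of potential theory. The constant $\ln4$ comes from an entropy estimate in Step 2. For a positive integer $N$, define the continuous function
$$W_N(x)=\min\{N\ln2,\ \ln^+(1/|x|)\}.$$

**Step 1. A measure on a compact set.** Let $F\subset\mathbb R$ be compact, let $0<r\le1/2$, and suppose that the finite number $m=\Lambda_r(F)$ is positive. Put $G(x)=\Lambda_r(F\cap(-\infty,x])$. By subadditivity,
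$$0\le G(y)-G(x)\le\Lambda_r(F\cap(x,y])\qquad\text{for }x<y.$$
So $G$ is the continuous distribution function of a measure $\nu$ on $F$, of mass $m$, such that
$$\nu(I)\le\frac1{\ln(1/|I|)}\qquad\text{for all intervals with }|I|\le r.\tag{B1}$$

**Step 2. Its energy.** We show that, as $N\to\infty$,
$$\iint W_N(x-y)\,d\nu\,d\nu\le\frac{m\ln N}{\ln4}+O(1).\tag{B2}$$

For a shift $s\in[0,1)$, let $\mathscr D_q$ consist of the intervals $s+2^{-q}[i,i+1)$, $i\in\mathbb Z$. Let $q_s(x,y)$ be the number of levels $q\in\{1,\dots,N\}$ at which $x$ and $y$ lie in the same interval. Then
$$\int_0^1q_s(x,y)\,ds=\sum_{q=1}^N(1-2^q|x-y|)_+\ge\frac{W_N(x-y)}{\ln2}-3.$$
It thus suffices to prove (B2) with $q_s\ln2$ in place of $W_N$, uniformly in $s$. Writing $I',I''$ for the halves of $I$, we have
$$\iint q_s\,d\nu\,d\nu=N\sum_{I\in\mathscr D_N}\nu(I)^2+\sum_{q=1}^{N-1}\sum_{I\in\mathscr D_q}2q\,\nu(I')\nu(I'').\tag{B3}$$

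Three parts of (B3) are bounded. For large $N$, the first sum contributes at most $m/\ln2$, by (B1). The terms with $2^{-q}>r$ contribute at most $m^2\log_2(1/r)$. The terms with $\nu(I)<16/N$ contribute at most $N\sum\nu(I^*)^2\le16m$, where $I^*$ runs over the maximal such intervals, which are disjoint.

To estimate the remaining terms, put
$$\varphi(x)=x\ln\frac1{\max\{x,1/N\}},\qquad g(I)=\varphi(\nu(I'))+\varphi(\nu(I''))-\varphi(\nu(I)).$$
Since $\varphi(x)/x$ is nonincreasing, $\varphi$ is subadditive and $g(I)\ge0$. Suppose that $v=\nu(I)\ge16/N$, and let $p\le1/2$ be the fraction of this mass in the lighter half. We claim that
$$g(I)\ge v\,p(1-p)\ln16.\tag{B4}$$
If $pv<1/N$, then $g(I)\ge pv\ln(Nv)\ge pv\ln16$. Otherwise, $g(I)/v$ is the binary entropy of $p$. With $t=1-2p$, this entropy equals
$$\ln2-\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}\ge(1-t^2)\ln2=p(1-p)\ln16.$$
This proves (B4).

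For each remaining term of (B3), inequality (B1) gives $qv\ln2\le1$. So by (B4),
$$2q\,\nu(I')\nu(I'')\ln2\le2vp(1-p)\le\frac{g(I)}{\ln4}.$$
The sum of $g(I)$ over all intervals of levels $1,\dots,N-1$ telescopes to
$$\sum_{I\in\mathscr D_N}\varphi(\nu(I))-\sum_{I\in\mathscr D_1}\varphi(\nu(I))\le m\ln N-\varphi(m)=m\ln N+O(1).$$
This proves (B2).

**Step 3. A measure with small potential.** By weak compactness, some positive measure $\omega$ of mass $m$ on $F$ minimizes $\iint W_N(x-y)\,d\omega\,d\omega$. Denote the minimum by $E$, and let $V(x)=\int W_N(x-y)\,d\omega(y)$.

Varying $\omega$ toward a point mass shows that $V\ge E/m$ on $F$. Since $\int V\,d\omega=E$ and $V$ is continuous, $V=E/m$ on the support of $\omega$. For $z\in\mathbb R$, let $x$ be a nearest point of this support. Every $y$ in the support satisfies $|x-y|\le2|z-y|$, and hence $W_N(z-y)\le W_N(x-y)+\ln2$. By (B2),
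$$\sup_{z\in\mathbb R}\int W_N(z-y)\,d\omega(y)\le\frac{\ln N}{\ln4}+O(1).\tag{B5}$$

Now let $F_1,\dots,F_L$ be disjoint compact sets, and let $\omega=\sum_i\omega_i$ be the sum of the corresponding measures, with $\omega_i=0$ if $\Lambda_r(F_i)=0$. Then (B5) still holds. Indeed, every $z$ is at least a fixed positive distance from all but at most one of the sets, and those sets contribute $O(1)$.

**Step 4. Polynomials that are small on compact sets.** Let $P_j,T_j$ define $u$, and put $k_j=\deg P_j$. Suppose that $F_1,\dots,F_L\subset(0,\infty)$ are disjoint and compact, that $t_i>0$, and that
$$|P_j|\le e^{-t_iT_j}\quad\text{on }F_i\quad\text{for all large }j.\tag{B6}$$

Write $P_j(\gamma)=c\prod_\zeta(\gamma-\zeta)$. Then $1=\|P_j\|_1\le2^{k_j}|c|\prod_\zeta\max\{1,|\zeta|\}$. Also, $\max\{1,|\zeta|\}\le(1+\gamma)\max\{1,|\gamma-\zeta|\}$. Therefore
$$\ln\frac1{|P_j(\gamma)|}\le\sum_\zeta\ln^+\frac1{|\gamma-\operatorname{Re}\zeta|}+k_j\ln(2+2\gamma).$$
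Take $N=\lceil T_j\max_it_i/\ln2\rceil$. Then
$$\sum_\zeta W_N(\gamma-\operatorname{Re}\zeta)\ge t_iT_j-O(k_j)\qquad\text{on }F_i,$$
because any term that is truncated is by itself at least $t_iT_j$. Integrating with respect to $\omega$ and using (B5), we get
$$T_j\sum_it_i\Lambda_r(F_i)\le k_j\Big(\frac{\ln T_j}{\ln4}+O(1)\Big).$$
Divide by $T_j$, let $j\to\infty$, and then let $r\to0$. This gives
$$\sum_it_i\Lambda(F_i)\le\frac\kappa{\ln4}.\tag{B7}$$

**Step 5. Conclusion.** For $t>0$, the set $\{u>t\}$ is contained in the increasing union of the compact sets
$$F_{t,l}=\{\gamma\in[1/l,l]\mid|P_j(\gamma)|\le e^{-tT_j}\text{ for all }j\ge l\}.$$
By (B7) with one set, $\Lambda(\{u>t\})<\infty$.

Let $A_1,\dots,A_L$ be disjoint Borel sets with $A_i\subset\{u>t_i\}$. By inner regularity of finite Borel measures, $\Lambda(A_i)$ is approximated by the measures of compact sets $F_i\subset A_i\cap F_{t_i,l}$, with $l$ large. These sets satisfy (B6), so $\sum_it_i\Lambda(A_i)\le\kappa/\ln4$. The supremum of such sums is $\int u\,d\Lambda$. □
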